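# Slow convergence of preconditioned Langevin sampling of path integrals in a single-well polynomial potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Lu and Zhou proved that preconditioned path integral molecular dynamics with a harmonic potential converges exponentially, at a rate independent of the number of beads. We show that this fails, at every fixed temperature, for an explicit confining polynomial whose only critical point is its minimum. In two dimensions the Langevin dynamics of $N$ beads converges exponentially for each $N$. For large $N$, however, its relaxation time is at least $\exp(cN^{4/3})$, for every friction and every mass matrix $M$ with $\operatorname{Tr}M^{-1}\le e^{2N}$. In three dimensions the continuum loop measure satisfies no Poincaré inequality, and from almost every initial condition the Wasserstein distance to equilibrium decays no faster than an explicit power of time. In the latter case, when $\beta\le1$, stationary time averages of a Gaussian observable have a mean squared error that decays more slowly than $1/T$.

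## 1 Introduction

Path integral molecular dynamics computes quantum thermal averages
$$\langle \widehat A\rangle=\operatorname{Tr}[e^{-\beta\widehat H}\widehat A]/\operatorname{Tr}[e^{-\beta\widehat H}],\qquad \widehat H=-\tfrac12\Delta+V,$$
by sampling a classical ring polymer of $N$ beads. The representation becomes exact as $N\to\infty$, so one wants sampling dynamics whose convergence does not deteriorate in that limit.

Lu, Lu and Zhou [11] derived such dynamics from the continuum limit, using the spring matrix as a mass matrix. For harmonic potentials they proved exponential convergence of the limiting equation in Wasserstein distance [11, Theorem 3.1]. They expected a bead-independent rate for general potentials as well. They did not specify a class, but their standing assumption is that $V(x)-\frac\alpha2|x|^2\to\infty$ for some $\alpha>0$.

Later work confirmed this expectation under further hypotheses. Bou-Rabee and Eberle [2] obtained dimension-free contraction for preconditioned Hamiltonian Monte Carlo with a globally Lipschitz force and a drift condition. Ye and Zhou [14] obtained bead-independent rates when $V-\frac\alpha2|x|^2$ is a bounded perturbation of a convex function, with a bounded Hessian in the underdamped case.

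In this work we show that confinement is not enough, even for a polynomial with a single well. Writing $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$, our example is
$$V(x)=\tfrac12|x|^2+G(x),\qquad G(u,z)=z^6\,(z|u|^2-1)^{10}.\tag{1}$$
The bounds are expressed through
$$\vartheta=\Big(1-\frac2\beta\tanh\frac\beta2\Big)^{1/3},\qquad \eta_\beta=\frac{\vartheta}{1-\vartheta},\qquad \kappa_\beta=\frac{3\beta}{2\eta_\beta}\Big(\frac2{\beta^2}\Big)^{2/3}.\tag{2}$$

For $d=2$, the relaxation time is at least $\exp((\kappa_\beta-o(1))N^{4/3})$, under a weak normalization of the speed of the dynamics (Theorem 4.1). For $d=3$, the continuum dynamics converges no faster than $t^{-\eta_\beta-o(1)}$ from almost every initial condition (Theorem 4.2). The same power bounds from below the stationary mean squared error for Lipschitz observables that vanish at infinity and have nonzero thermal average. The exponent $\eta_\beta$ tends to $0$ at high temperature.

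The closest earlier result is due to Eberle [6], who showed that loop spaces over certain compact simply connected manifolds have no spectral gap. We borrow his idea of using loops that wind many times as traps. In his examples they wind along a closed geodesic in a negatively curved region. Winding also obstructs quantum Monte Carlo for the families of Hamiltonians constructed by Hastings [9], and causes metastability in periodic XY chains [3, 5]. The effect of a remote trap on a Poincaré constant appears in [1].

In our example the space is flat, the potential and the temperature are fixed, and $V$ has no second well. The traps are created by the tension of the polymer itself. To our knowledge, no confining polynomial was previously known to lack a bead-independent rate.

Section 2 introduces the measures, the dynamics and the potential. Section 3 constructs the traps. Section 4 derives the lower bounds, and Section 5 discusses their scope. The appendices establish exponential convergence for fixed $N$ and existence of the continuum dynamics.

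## 2 Ring polymer representation and sampling dynamics

As in [11], bold letters denote ring polymers and Fraktur letters denote loops. We write $q$ for either when an argument covers both. Throughout, $\beta>0$ and $\alpha\in(0,1)$ are fixed, and $V$ is given by (1).

### 2.1 The ring polymer and loop measures

Let $\beta_N=\beta/N$ and $q_{N+1}=q_1$. The ring polymer measure is
$$\mu_N(d\boldsymbol q)\propto e^{-S_N(\boldsymbol q)}d\boldsymbol q,\qquad S_N(\boldsymbol q)=\sum_{j=1}^N\Big[\frac{|q_{j+1}-q_j|^2}{2\beta_N}+\beta_NV(q_j)\Big].$$
We write the spring energy as $\frac{\beta_N}2\boldsymbol q\cdot L\boldsymbol q$ and set $L^\alpha=L+\alpha I$.

Let $\mathbb T=\mathbb R/\beta\mathbb Z$, and let $\mathbb B_x$ be the law of the Brownian bridge of duration $\beta$ from $x$ to $x$. The loop measure is
$$\mu(d\mathfrak q)\ \propto\ e^{-\int_0^\beta V(\mathfrak q)d\tau}\int_{\mathbb R^d}\mathbb B_x(d\mathfrak q)\,dx\ \propto\ e^{-\int_0^\beta G(\mathfrak q)d\tau}\,\nu(d\mathfrak q).\tag{3}$$
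Here $\nu$ is the centered Gaussian measure with covariance $(1-\partial_\tau^2)^{-1}$ on $\mathbb T$. Since $G\ge0$, we have $\mu\le C\nu$. The thermal average of a position observable is
$$\langle\widehat A\rangle=\int\bar A\,d\mu,\qquad \bar A(\mathfrak q)=\frac1\beta\int_0^\beta A(\mathfrak q(\tau))\,d\tau.$$

Let $\mathcal H$ denote either $\mathbb R^{dN}$ with the norm $\|\boldsymbol q\|^2=\beta_N\sum_j|q_j|^2$, or $L^2(\mathbb T;\mathbb R^d)$. Let $m$ denote $\mu_N$ or $\mu$ accordingly.

### 2.2 Overdamped and underdamped sampling

The Poincaré constant $C_P(m)$ is the least $C\in[0,\infty]$ such that
$$\operatorname{Var}_m f\le C\int\|\nabla f\|^2dm$$
for all bounded Lipschitz $f$ on $\mathcal H$, where $\|\nabla f\|$ is the local Lipschitz constant. The overdamped Langevin dynamics has spectral gap at most $1/C_P$. Its preconditioned version in [11] has gap at most $1/(\alpha C_P)$, because the preconditioner has norm $1/\alpha$.

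With a positive definite mass matrix $M$ and friction $\gamma>0$, the underdamped dynamics is
$$d\boldsymbol q=\boldsymbol v\,dt,\qquad d\boldsymbol v=-(\beta_NM)^{-1}\nabla S_N\,dt-\gamma\boldsymbol v\,dt+\sqrt{2\gamma(\beta_NM)^{-1}}\,d\boldsymbol B,\tag{4}$$
where $\nabla S_N$ is the Euclidean gradient. The choice $M=L^\alpha$ gives the system (pmmLang) of [11]. With $\mathfrak C^\alpha=(\alpha-\partial_\tau^2)^{-1}$ and $U^\alpha=V-\frac\alpha2|x|^2$, its continuum limit is
$$d\mathfrak q=\mathfrak v\,dt,\qquad d\mathfrak v=-\mathfrak q\,dt-\mathfrak C^\alpha\nabla U^\alpha(\mathfrak q)\,dt-\gamma\mathfrak v\,dt+\sqrt{2\gamma\mathfrak C^\alpha}\,dw.\tag{5}$$

Our lower bounds use only three properties of these equations. A *kinetic sampler* for $m$ is a Markov process $(q_t,v_t)$ in $\mathcal H\times\mathcal H$ such that:

- it has an invariant law $\Pi=m\otimes\rho$ and is defined for $\Pi$-almost every starting point;
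- $q_t=q_0+\int_0^tv_s\,ds$;
- its mean speed $\mathsf s=\int\|v\|\,d\rho$ is finite.

Equation (4) is a kinetic sampler with $\mathsf s^2\le\operatorname{Tr}M^{-1}$, which is bounded in $N$ when $M=L^\alpha$. Equation (5) is one by Appendix B. The system (pLang) of [11] and randomized Hamiltonian Monte Carlo are further examples.

Let $P_t$ be the transition semigroup. Following [7], we use the relaxation time
$$t_{\rm rel}=\inf\big\{t:\ \|P_tf\|_{L^2(\Pi)}\le\tfrac12\|f\|_{L^2(\Pi)}\text{ for all $f$ of mean zero}\big\}.$$
The following lemma is a version of the conductance bound for lifted chains [4]. See [7, 8] for related bounds in continuous time.

**Lemma 2.1.** *Let $\Gamma\subset\mathcal H$ be closed, let $\delta>0$, and put $\mathcal D=\{0<\operatorname{dist}(\cdot,\Gamma)<\delta\}$. Let $\mathcal E_T$ be the event that $q_t$ visits both $\{\operatorname{dist}(\cdot,\Gamma)\le\delta/2\}$ and $\{\operatorname{dist}(\cdot,\Gamma)\ge\delta\}$ during $[0,T]$. Every kinetic sampler satisfies*
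$$\mathbb P_\Pi(\mathcal E_T)\le 2T\mathsf s\,m(\mathcal D)/\delta .$$

*Proof.* On $\mathcal E_T$ the path travels a distance of at least $\delta/2$ inside $\mathcal D$. Thus $\int_0^T\|v_t\|1_{\mathcal D}(q_t)\,dt\ge\delta/2$. This integral has expectation $T\mathsf s\,m(\mathcal D)$, and Markov's inequality gives the claim. ∎

### 2.3 The shape of the potential

Since $V\ge\frac12|x|^2$, the confinement assumption of [11] holds.

**Lemma 2.2.** *The only critical point of $V$ is the origin, where the Hessian is the identity.*

*Proof.* The Hessian is as stated because $G=O(z^6)$ near the origin. Put $f=1-z|u|^2$. Then
$$\nabla_uV=(1-20z^7f^9)\,u,\qquad \partial_zV=z+6z^5f^{10}-10z^6f^9|u|^2.$$
At a critical point with $u=0$ we get $z+6z^5=0$, so $z=0$.

At a critical point with $u\ne0$ we get $20z^7f^9=1$. This excludes $z\le0$, where $f\ge1$, so $z>0$ and $f>0$. The equation $2z^2\partial_zV=0$ then reads $2z^3+\frac35f=1-f$. Hence $z<1$ and $f<5/8$, which gives $20z^7f^9<20(5/8)^9<1$, a contradiction. ∎

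We describe the mechanism informally before proving it. For large $z$, the potential has a narrow valley at $|u|=z^{-1/2}$, around a high ridge at $u=0$. In the plane, successive beads can sit on opposite sides of the ridge. In three dimensions, a loop can wind around it.

In either case the polymer shortens by moving to larger $z$. Its action at height $z$ is about $\beta(z^2/2+R^3/z)$, where $R$ grows with the number of beads or windings. It therefore settles at $z\approx R$. To escape, part of it must cross the ridge or descend to where the ridge is low. Both moves cost at least a constant times $R^2$.

## 3 Metastable ring polymers and loops

### 3.1 Construction of the traps

Set
$$\sigma^2=\frac1\beta\sum_{n\ne0}\frac1{1+(2\pi n/\beta)^2}=\frac12\coth\frac\beta2-\frac1\beta,\qquad a=\frac{3\beta}2,\qquad b=\frac a\vartheta .$$
Then $\vartheta^3=\beta\sigma^2/(1+\beta\sigma^2)$. In particular $b>a$ and $\eta_\beta=a/(b-a)$.

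For $0\le\varepsilon<1/4$ and $s>0$, define
$$J_\varepsilon(s)=\frac{\beta s^2}2+\frac{(1-2\varepsilon)\beta}{s}+\frac{(s-3\varepsilon)_+^2}{2\sigma^2},\qquad b_\varepsilon=\min_{s>0}J_\varepsilon(s).$$
The function $J_0(s)=\beta s^2/(2\vartheta^3)+\beta/s$ attains its minimum $b$ at $s=\vartheta$. The inequalities $(s-3\varepsilon)_+^2\ge s^2-6\varepsilon s$ and $s\le s^2+1/s$ give $(1-C_\beta\varepsilon)J_0\le J_\varepsilon\le J_0$. Therefore
$$b_\varepsilon\to b\quad\text{as }\varepsilon\to0.\tag{6}$$

We treat two settings in parallel. Each has a scale $R$, a set $\mathcal K$ of regular configurations, and a sector $\Sigma$. In both, $\Lambda=R^{11/10}$.

**Beads.** Here $d=2$, $m=\mu_N$ and $R^3=2N^2/\beta^2$. We take
$$\mathcal K=\{\max_j|q_j|\le\Lambda\},\qquad \Sigma=\{(-1)^ju_j>0\text{ for }1\le j\le N\}.$$

**Loops.** Here $d=3$, $m=\mu$ and $R^3=2\pi^2k^2/\beta^2$ with $k\in\mathbb N$. We take
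$$\mathcal K=\Big\{\sup_\tau|\mathfrak q(\tau)|+\sup_{\tau\ne\tau'}\frac{|\mathfrak q(\tau)-\mathfrak q(\tau')|}{|\tau-\tau'|^{9/20}}\le\Lambda\Big\}.$$
The sector $\Sigma$ consists of the continuous loops $\mathfrak q=(\mathfrak u,\mathfrak z)$ for which $\mathfrak u$ avoids $0$ and has winding number $k$.

Fix $\varepsilon\in(0,1/4)$. Constants may depend on $\beta$ and $\varepsilon$, and $o(1)$ refers to $R\to\infty$. Define two regions of $\mathbb R^d$:
$$\Omega_1=\{z\ge2\varepsilon R,\ z|u|^2\ge1-\varepsilon\},\qquad \Omega_2=\{z\ge\varepsilon R,\ z|u|^2\ge1-2\varepsilon\}.$$
The trap and its boundary layer are
$$\Gamma=\{q\in\mathcal K\cap\Sigma:\ q\text{ takes all its values in }\Omega_1\},\qquad \mathcal D=\{0<\operatorname{dist}(\cdot,\Gamma)<\delta\},\qquad\delta=R^{-8}.$$
The set $\mathcal K$ is compact in the uniform norm, and $|u|^2\ge(1-\varepsilon)/\Lambda$ on $\Gamma$. Uniform limits of elements of $\Gamma$ therefore stay in $\Sigma$, and $\Gamma$ is compact in $\mathcal H$.

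Among the configurations in $\mathcal K\cap\Sigma$ with all values in $\Omega_2$, let $\mathcal B_1$ be those with $\min z|u|^2<1-\varepsilon$, and $\mathcal B_2$ those with $\min z<2\varepsilon R$. These are the two ways of leaving the trap.

**Lemma 3.1.** *For large $R$, we have $\mathcal D\subset\mathcal K^c\cup\mathcal B_1\cup\mathcal B_2$.*

*Proof.* Let $q'\in\mathcal D\cap\mathcal K$, and choose $q\in\Gamma$ with $\|q-q'\|<R^{-8}$. We first show that $\sup|q-q'|\le R^{-3}$.

For beads this follows from $\beta_N^{-1/2}=O(R^{3/4})$. For loops, suppose that $|q-q'|>R^{-3}$ at some time. Over an interval of length $R^{-19/2}$, the difference changes by at most $2\Lambda R^{-171/40}=o(R^{-3})$. Thus $\|q-q'\|\ge\frac12R^{-3-19/4}>R^{-8}$, a contradiction.

It follows that $z|u|^2$ differs between $q$ and $q'$ by $O(\Lambda^2R^{-3})=o(1)$, so $q'$ takes values in $\Omega_2$. Also $|u'-u|<|u|$ everywhere, which preserves the signs or the winding number. Hence $q'\in\Sigma$. Since $q'\notin\Gamma$, one of its values lies outside $\Omega_1$. ∎

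**Proposition 3.2.** *In both settings, as $R\to\infty$,*
$$m(\Gamma)\to0,\qquad m(\Gamma)\ge e^{-(a+o(1))R^2},\qquad m(\mathcal D)\le e^{-(b_\varepsilon-o(1))R^2}.$$

The next two subsections prove this proposition.

### 3.2 Finitely many beads in two dimensions

Here $R^2$ is of order $N^{4/3}$, so volume factors $e^{O(N\log N)}$ are negligible. We make this precise first.

Since $S_N\ge\frac{\beta_N}2\sum_j|q_j|^2$, we have $\int e^{-S_N/N}d\boldsymbol q\le(2\pi N/\beta_N)^N$. On $\{\max_j|q_j|\le N\}$, every partial derivative of $S_N$ is $O(N^{35})$. Hence $S_N$ varies by $o(1)$ on any cube of side $N^{-37}$ in that region. Using the cube at the origin, we find that the normalizing constant of $\mu_N$ lies between $e^{-CN\log N}$ and $e^{CN\log N}$.

Splitting $S_N=(1-1/N)S_N+S_N/N$ now gives, for every Borel set $E$,
$$\mu_N(E)\le\exp\big(-(1-1/N)\inf_ES_N+o(R^2)\big).\tag{7}$$
Moreover, a cube as above with center $\boldsymbol q^*$ has measure at least $\exp(-S_N(\boldsymbol q^*)-o(R^2))$.

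*The mass of the trap.* Take $q_j^*=((-1)^jR^{-1/2},R)$. The cube centered at $\boldsymbol q^*$ lies in $\Gamma$. Since $G(q_j^*)=0$, for either parity of $N$ we have
$$S_N(\boldsymbol q^*)\le\frac{2N^2}{\beta R}+\frac\beta2\Big(R^2+\frac1R\Big)=aR^2+o(1).$$
This proves the lower bound. On $\Gamma$ we have $S_N\ge2\beta\varepsilon^2R^2$, so $\mu_N(\Gamma)\to0$ by (7).

*The boundary layer.* For a scalar ring polymer $\boldsymbol y$ with mean $\bar y$, the Cauchy–Schwarz inequality in normal modes gives
$$\sum_j\Big[\frac{(y_{j+1}-y_j)^2}{2\beta_N}+\frac{\beta_N}2y_j^2\Big]\ge\frac\beta2\bar y^2+\frac{\max_j(y_j-\bar y)^2}{2\sigma_N^2},\tag{8}$$
where
$$\sigma_N^2=\frac1\beta\sum_{n=1}^{N-1}\frac1{1+\omega_n^2},\qquad \omega_n=\frac2{\beta_N}\sin\frac{\pi n}N.$$
Index the modes by $|n|\le N/2$. Then $|\omega_n|\ge4|n|/\beta$, and dominated convergence gives $\sigma_N\to\sigma$.

On $\mathcal K^c$, inequality (8) for the two coordinates yields $S_N\ge cR^{11/5}$. On $\mathcal B_1$, one bead has $G\ge(\varepsilon R)^6\varepsilon^{10}$, so $S_N\ge c\beta_NR^6\ge c'R^{9/2}$.

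On $\mathcal B_2$ the signs alternate. For $1\le j<N$, therefore,
$$(u_{j+1}-u_j)^2\ge(1-2\varepsilon)\big(z_j^{-1/2}+z_{j+1}^{-1/2}\big)^2\ge\frac{8(1-2\varepsilon)}{z_j+z_{j+1}}.$$
Write $\bar z=sR$. Summing and using Cauchy–Schwarz, we obtain
$$\sum_j\frac{(u_{j+1}-u_j)^2}{2\beta_N}\ge\frac{2(1-2\varepsilon)(N-1)^2}{\beta\bar z}=\Big(1-\frac1N\Big)^2\frac{(1-2\varepsilon)\beta}{s}R^2 .$$
Some bead has $z_j<2\varepsilon R$, so $\max_j|z_j-\bar z|\ge(s-3\varepsilon)_+R$. Adding (8) for $\boldsymbol z$ gives $S_N\ge(1-o(1))J_\varepsilon(s)R^2$, uniformly in $s$. Lemma 3.1 and (7) now give the bound on $\mu_N(\mathcal D)$. ∎

### 3.3 The continuum limit in three dimensions

We use the classical law of the winding number of a planar Brownian bridge; see Yor [15]. For a bridge $\mathfrak u$ from a nonzero point to itself,
$$\mathbb P\big(\text{winding number}=k\ \big|\ |\mathfrak u(\cdot)|\big)=\frac{e^{-2\pi^2k^2/\Theta}}{\sum_{n\in\mathbb Z}e^{-2\pi^2n^2/\Theta}},\qquad \Theta=\int_0^\beta\frac{d\tau}{|\mathfrak u(\tau)|^2}.\tag{9}$$
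This comes from the skew-product representation. Given the modulus of a planar Brownian motion, its total change of angle is $N(0,\Theta)$, and pinning the end point restricts this Gaussian density to $2\pi\mathbb Z$.

The weight in (3) depends only on $(|\mathfrak u|,\mathfrak z)$. Hence (9) is also the conditional probability of $\Sigma$ under $\mu$ given $(|\mathfrak u|,\mathfrak z)$. Its denominator lies between $1$ and $1+\sqrt{\Theta/2\pi}$.

We also use two standard Gaussian estimates [10]. By Fernique's theorem, an almost surely finite measurable norm of a Gaussian process has Gaussian tails. Since $9/20<1/2$, this gives
$$\mu(\mathcal K^c)\le C\nu(\mathcal K^c)\le Ce^{-cR^{11/5}}.\tag{10}$$
The Borell–TIS inequality concerns the maximum $Y$ of a continuous centered Gaussian process on $\mathbb T$ with variance at most $\sigma^2$. It states that
$$\mathbb P(Y>y)\le\exp\big(-(y-\mathbb EY)_+^2/(2\sigma^2)\big).\tag{11}$$

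*The mass of the trap.* Let $r=R^{-11/12}$ and
$$E=\big\{|\mathfrak z-R|\le r\text{ and }\big||\mathfrak u|-R^{-1/2}\big|\le r\text{ on all of }\mathbb T\big\}.$$
On $E$ we have $\mathfrak z|\mathfrak u|^2=1+O(R^{-5/12})$. Consequently
$$G(\mathfrak q)=O(R^{11/6}),\qquad \int_0^\beta V(\mathfrak q)\,d\tau=\frac\beta2R^2+O(R^{11/6}),\qquad\Theta=(1+o(1))\beta R .$$

The set $E$ contains every loop that starts within $r/2$ of $(R^{-1/2},0,R)$ and stays within $r/2$ of its starting point. These starting points have volume $cr^3$. By the Brownian small ball estimate, the second condition has bridge probability at least $e^{-C/r^2}=e^{-CR^{11/6}}$. Thus (3) gives $\mu(E)\ge e^{-(\beta/2+o(1))R^2}$.

The event $E$ depends only on $(|\mathfrak u|,\mathfrak z)$, and $2\pi^2k^2/\Theta=(\beta+o(1))R^2$ on it. By (9),
$$\mu(E\cap\Sigma)\ge e^{-(a+o(1))R^2}.$$
Since $E\cap\Sigma\cap\mathcal K\subset\Gamma$, the lower bound follows from (10). Also $\mu(\Gamma)\le\mu(\min\mathfrak z\ge2\varepsilon R)\to0$.

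*The set $\mathcal B_1$.* Let $\mathfrak q\in\mathcal B_1$, with $\mathfrak z|\mathfrak u|^2<1-\varepsilon$ at time $\tau_0$. For $|\tau-\tau_0|\le R^{-15/4}$, the Hölder bound gives $|\mathfrak q(\tau)-\mathfrak q(\tau_0)|\le R^{-47/80}$. Since $\varepsilon R\le\mathfrak z\le\Lambda$,
$$\sqrt{\mathfrak z(\tau)}\,|\mathfrak u(\tau)|\le\sqrt{\frac{\mathfrak z(\tau)}{\mathfrak z(\tau_0)}}\sqrt{1-\varepsilon}+\sqrt\Lambda\,R^{-47/80}=\sqrt{1-\varepsilon}+o(1).$$
Thus $G\ge(\varepsilon R)^6(\varepsilon/2)^{10}$ throughout this interval. It follows that $\int G\,d\tau\ge cR^{9/4}$, and (3) gives $\mu(\mathcal B_1)\le Ce^{-cR^{9/4}}$.

*The set $\mathcal B_2$.* Let $\bar z$ be the mean of $\mathfrak z$. A loop with values in $\Omega_2$ has $\Theta\le\beta\bar z/(1-2\varepsilon)$. Conditioning on $(|\mathfrak u|,\mathfrak z)$, and using (9) and $\mu\le C\nu$, we get
$$\mu(\mathcal B_2)\le C\int 1_{\{\bar z>0,\ \min\mathfrak z<2\varepsilon R\}}\ e^{-(1-2\varepsilon)\beta R^3/\bar z}\,d\nu .$$
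Under $\nu$, the mean $\bar z$ is $N(0,1/\beta)$. It is independent of the process $\bar z-\mathfrak z(\tau)$, which has variance $\sigma^2$. Let $Y$ be the maximum of this process.

If $\bar z=sR$, the indicator requires $Y>(s-2\varepsilon)R$. For large $R$ we have $\mathbb EY\le\varepsilon R$, so (11) gives
$$\mu(\mathcal B_2)\le CR\int_0^\infty e^{-R^2J_\varepsilon(s)}ds\le CR\,e^{-(R^2-1)b_\varepsilon}\int_0^\infty e^{-J_\varepsilon(s)}ds .$$
Together with Lemma 3.1 and (10), this completes the proof of Proposition 3.2. ∎

## 4 Slow convergence of the sampling dynamics

We first record the consequence for the Poincaré constant. The function
$$f=\min\{1,(2-3\operatorname{dist}(\cdot,\Gamma)/\delta)_+\}$$
equals $1$ on $\Gamma$ and vanishes outside $\Gamma\cup\mathcal D$. It is $3/\delta$-Lipschitz and locally constant outside $\mathcal D$. By Proposition 3.2,
$$C_P(m)\ge\frac{\delta^2\,m(\Gamma)\,(1-m(\Gamma\cup\mathcal D))}{9\,m(\mathcal D)}\ge e^{(b_\varepsilon-a-o(1))R^2}.\tag{12}$$

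### 4.1 Dependence on the number of beads

**Theorem 4.1.** *Let $V$ be the potential (1) with $d=2$. Let $\beta>0$ and $0<\kappa<\kappa_\beta$. For all sufficiently large $N$,*
$$C_P(\mu_N)\ge e^{\kappa N^{4/3}},$$
*and every kinetic sampler for $\mu_N$ with mean speed $\mathsf s\le e^N$ satisfies*
$$t_{\rm rel}\ge e^{\kappa N^{4/3}}.$$
*On the other hand, the Langevin dynamics (4) has $t_{\rm rel}<\infty$ for every $N$, every positive definite $M$ and every $\gamma>0$.*

*Proof.* Write $\kappa N^{4/3}=\lambda R^2$. By (2), we have $0<\lambda<b-a$. By (6), we can fix $\varepsilon$ with $\lambda<b_\varepsilon-a$. The first claim then follows from (12).

Put $T=e^{\lambda R^2}$. Since $N=o(R^2)$, Lemma 2.1 and Proposition 3.2 show that $m(\mathcal D)$ and $\mathbb P_\Pi(\mathcal E_T)$ are both $o(m(\Gamma))$, uniformly over the samplers considered. For $t\le T$, therefore,
$$\operatorname{Cov}_\Pi\big(1_\Gamma(q_0),1_{\Gamma\cup\mathcal D}(q_t)\big)\ge m(\Gamma)-\mathbb P_\Pi(\mathcal E_T)-m(\Gamma)\,m(\Gamma\cup\mathcal D)=(1-o(1))\,m(\Gamma).$$
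If $P_t$ contracted functions of mean zero by the factor $1/2$, this covariance would be at most
$$\tfrac12\sqrt{m(\Gamma)\,m(\Gamma\cup\mathcal D)}=(\tfrac12+o(1))\,m(\Gamma).$$
Hence $t_{\rm rel}\ge T$ for large $N$. The last claim is proved in Appendix A. ∎

Some bound on the speed is necessary, since otherwise one could rescale time. The bound $\mathsf s\le e^N$ holds for (4) whenever $\operatorname{Tr}M^{-1}\le e^{2N}$. Within this range, no choice of mass matrix or friction gives exponential decay in $L^2(\Pi)$ with bead-independent constants.

Two is the smallest dimension in which the Poincaré constant can diverge for a confining polynomial. In one variable such a polynomial is a bounded perturbation of a strongly convex function, so $C_P(\mu_N)$ stays bounded by [14].

### 4.2 Convergence in the continuum limit

Let $\mathcal W_1$ denote the Wasserstein distance for the norm of $L^2(\mathbb T;\mathbb R^3)$.

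**Theorem 4.2.** *Let $V$ be the potential (1) with $d=3$, and let $\beta>0$. Then $C_P(\mu)=\infty$. Moreover, for every $\eta>\eta_\beta$, every kinetic sampler for $\mu$, including (5), has the following properties.*

*(i) For $\Pi$-almost every initial condition and all sufficiently large $t$,*
$$\mathcal W_1(\operatorname{Law}(\mathfrak q_t),\mu)\ge t^{-\eta}.$$

*(ii) Let $A$ be a Lipschitz observable that tends to $0$ at infinity and has $\langle\widehat A\rangle\ne0$. For all sufficiently large $T$,*
$$\mathbb E_\Pi\Big|\frac1T\int_0^T\bar A(\mathfrak q_t)\,dt-\langle\widehat A\rangle\Big|^2\ge T^{-\eta}.$$

*Proof.* Since $\eta>a/(b-a)$, we can fix $\varepsilon$ and $\lambda$ with $a/\eta<\lambda<b_\varepsilon-a$. Letting $k\to\infty$ in (12) gives $C_P(\mu)=\infty$.

Write $R_k,\Gamma_k,\mathcal D_k,\delta_k$ for the objects of Section 3. Put $T_k=e^{\lambda R_k^2}$, and let $\mathcal E^k$ be the corresponding event in Lemma 2.1. That lemma and Proposition 3.2 give
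$$\sum_{k\text{ large}}\frac{\mathbb P_\Pi(\mathcal E^k)}{\mu(\Gamma_k)}\le\sum_{k\text{ large}}e^{-(b_\varepsilon-a-\lambda-o(1))R_k^2}<\infty.\tag{13}$$
Given a large time $t$, let $k$ be the least integer with $T_k\ge t$. Since $R_k/R_{k-1}\to1$, we have $\lambda R_k^2=(1+o(1))\log t$. Thus
$$\delta_k\,\mu(\Gamma_k)\ge t^{-a/\lambda-o(1)}.\tag{14}$$

We prove (i). By (13) and Fubini's theorem, for $\Pi$-almost every initial condition $\xi$ we have $\mathbb P_\xi(\mathcal E^k)\le\frac12\mu(\Gamma_k)$ for all large $k$. Loops in $\Gamma_k$ have norm at least $2\varepsilon R_k\sqrt\beta$. So for large $k$ the initial position is at distance at least $\delta_k$ from $\Gamma_k$.

Let $g=(1-2\operatorname{dist}(\cdot,\Gamma_k)/\delta_k)_+$. For $t\le T_k$,
$$\mathbb E_\xi\,g(\mathfrak q_t)\le\mathbb P_\xi(\mathcal E^k)\le\tfrac12\mu(\Gamma_k),\qquad\text{whereas}\qquad \int g\,d\mu\ge\mu(\Gamma_k).$$
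Since $g$ is $2/\delta_k$-Lipschitz, the Wasserstein distance is at least $\delta_k\mu(\Gamma_k)/4$. The claim follows from (14), because $a/\lambda<\eta$.

We prove (ii). By (13), for large $k$ the stationary process stays in $\Gamma_k\cup\mathcal D_k$ throughout $[0,T_k]$ with probability at least $\frac12\mu(\Gamma_k)$. On $\Gamma_k$ we have $\bar A=o(1)$ uniformly, since $A$ vanishes at infinity. The same holds on $\mathcal D_k$, since $\bar A$ is Lipschitz on $L^2$. For $T\le T_k$, the mean squared error is therefore at least $\frac18\langle\widehat A\rangle^2\mu(\Gamma_k)$. We conclude by (14) with $t=T$. ∎

Part (i) also bounds from below the phase space distance $\mathcal W_2$ used in [11]. In the harmonic case that distance decays exponentially from zero initial data, and by linearity from every initial condition. Our statement concerns almost every initial condition and does not address zero data specifically.

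Part (ii) applies to Gaussian observables such as $A(x)=e^{-|x|^2}$, the type used in the numerical tests of [11]. The inequality $\tanh y\ge y-y^3/3$ gives $\vartheta^3\le\beta^2/12$. Hence $\eta_\beta<1$ for $\beta\le1$; for example, $\eta_1\approx0.73$. At these temperatures the usual Monte Carlo rate $1/T$ fails for a smooth bounded observable.

Finally, no power of $t$ can serve as a general substitute for exponential convergence. The change of variables $\mathfrak q(\tau)=\ell^{-1/2}\tilde{\mathfrak q}(\ell\tau)$ identifies the loop measure of $\ell V(\sqrt\ell\,x)$ at inverse temperature $\beta$ with that of $V$ at $\ell\beta$. It maps kinetic samplers to kinetic samplers, and $\eta_{\ell\beta}\to0$ as $\ell\to0$. Thus for every $\beta>0$ and $\eta>0$, statements (i) and (ii) hold for some single-well confining polynomial of degree $36$ on $\mathbb R^3$.

## 5 Conclusion

Bead-independent exponential convergence does not extend from harmonic potentials to all confining polynomials, even those with a single critical point. Hypotheses beyond confinement, such as those of [2, 14], are needed. The obstruction lies in the Gibbs measure, so changing the mass matrix or the friction does not remove it.

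The traps have very small probability and our bounds are asymptotic, so they do not conflict with the numerical performance reported in [11]. We have not proved matching upper bounds, and we do not claim that the degree $36$ is minimal. We also leave open whether a confining polynomial in two variables can have a continuum loop measure without a spectral gap.

## Appendix A. Exponential convergence for a fixed number of beads

Fix $d\ge2$, $N$, $M$ and $\gamma$. Constants here may depend on all four.

Choose a smooth $\phi:[0,\infty)\to[-\frac12,1]$ equal to $-\frac12$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set $X(u,z)=(\phi(|u|)u,z)$. Then $|X(x)|\le|x|$, and both $DX$ and $X(x)-x$ are bounded. With $F=z|u|^2-1$,
$$X\cdot\nabla G=6G+10(1+2\phi)\,z^6F^9(F+1).$$
The last term can be negative only if $|u|>1$ and $-1<F<0$, which forces $0<z<1$. Therefore $X\cdot\nabla G\ge6G-30$.

Let $\boldsymbol X=(X(q_j))_j$, and let $Q$ be the positive definite quadratic part of $S_N$. Since $\boldsymbol X-\boldsymbol q$ is bounded, we have $\boldsymbol X\cdot\nabla Q\ge2Q-C\sqrt Q$. Altogether,
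$$\boldsymbol X\cdot\nabla S_N\ge S_N-C,\qquad|\boldsymbol X|^2\le CS_N.$$

Put $\boldsymbol p=\beta_NM\boldsymbol v$ and $H=S_N+\frac12\boldsymbol v\cdot\boldsymbol p$. The generator $\mathcal G$ of (4) satisfies
$$\mathcal GH=-\gamma\,\boldsymbol v\cdot\boldsymbol p+\gamma dN,$$
$$\mathcal G(\boldsymbol X\cdot\boldsymbol p)=(D\boldsymbol X\,\boldsymbol v)\cdot\boldsymbol p-\boldsymbol X\cdot\nabla S_N-\gamma\boldsymbol X\cdot\boldsymbol p\le-\tfrac12S_N+C|\boldsymbol v|^2+C.$$
For small $\theta>0$, the function $W=1+H+\theta\boldsymbol X\cdot\boldsymbol p$ is thus comparable to $h=1+H$ and satisfies $\mathcal GW\le-cW+C$.

By hypoellipticity and controllability, the time-one kernel of (4) has a density and is uniformly minorized on compact sets. Harris' theorem turns this minorization and the drift inequality into geometric convergence in $W$-weighted total variation; see [12, Sections 2–3] and [13]. If $p_n$ is the time-$n$ transition density with respect to $\Pi$, this reads
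$$\int|p_n(\xi,\xi')-1|\,h(\xi')\,\Pi(d\xi')\le Ce^{-cn}h(\xi).$$
The adjoint dynamics is obtained by reversing velocities, which preserves $h$ and $\Pi$. The same bound therefore holds with the arguments of $p_n$ exchanged. Schur's test gives $\|P_n-\Pi\|_{L^2(\Pi)\to L^2(\Pi)}\le Ce^{-cn}$, so $t_{\rm rel}<\infty$.

## Appendix B. The invariant measure of the continuum dynamics

We check that (5) is a kinetic sampler with $\rho=\nu^\alpha=N(0,\mathfrak C^\alpha)$. Its drift is Lipschitz on bounded sets of continuous loops, so there is a unique local solution. That solution continues as long as $\|\mathfrak q\|_\infty$ stays bounded. Let
$$\widetilde\Pi=\big(e^{-\int U^\alpha(\mathfrak q)d\tau}\nu^\alpha\big)\otimes\nu^\alpha,$$
which is a finite multiple of $\Pi=\mu\otimes\nu^\alpha$.

Replace $U^\alpha$ by a smooth compactly supported $U_n$ that agrees with it on $\{|x|\le n+1\}$, and define $\widetilde\Pi_n$ accordingly. The modified dynamics preserves $\widetilde\Pi_n$. Indeed, if the interaction is evaluated on finitely many Fourier modes, the system splits into a finite-dimensional Langevin equation and independent linear equations. Each of these preserves its Gibbs measure. As the number of modes increases, the solutions converge in $L^2$ by Gronwall's inequality, and the densities converge boundedly.

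The original and modified dynamics, and their measures, agree while $\|\mathfrak q\|_\infty\le n$. Apply the argument of Lemma 2.1 in the uniform norm to the modified dynamics. The $\widetilde\Pi$-mass of trajectories that start in $\{\|\mathfrak q\|_\infty\le n-1\}$ and reach norm $n$ by time $T$ is at most
$$T\,\widetilde\Pi\big(n-1<\|\mathfrak q\|_\infty<n\big)\int\|\mathfrak v\|_\infty\,d\nu^\alpha .$$
This tends to $0$ as $n\to\infty$. Hence solutions are global for $\Pi$-almost every initial condition.

For a Borel set $E$, invariance of $\widetilde\Pi_n$ shows that trajectories which stay below norm $n$ and lie in $E$ at time $t$ have mass at most $\widetilde\Pi(E)$. Letting $n\to\infty$ gives $\widetilde\Pi P_t\le\widetilde\Pi$. The total masses agree, so equality holds.

## References

[1] E. Boissard, P. Cattiaux, A. Guillin and L. Miclo. Ornstein–Uhlenbeck pinball: I. Poincaré inequalities in a punctured domain. arXiv:1309.0986.

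[2] N. Bou-Rabee and A. Eberle. Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions. arXiv:1909.07962.

[3] P. Caputo, S. Ott and A. Shapira. Relaxation time and topology in 1D $O(N)$ models. arXiv:2407.12610.

[4] F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *Proceedings of STOC*, 1999.

[5] C. Cosco and A. Shapira. Topologically induced metastability in periodic XY chain. arXiv:2001.07950.

[6] A. Eberle. Absence of spectral gaps on a class of loop spaces. *J. Math. Pures Appl.* 81 (2002), 915–955.

[7] A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.

[8] M. Gao, G. O. Roberts and A. Q. Wang. Limitations of nonreversible lifts for subgeometric diffusions. arXiv:2611.18548.

[9] M. B. Hastings, with an appendix by M. H. Freedman. Obstructions to classically simulating the quantum adiabatic algorithm. arXiv:1302.5733.

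[10] M. Ledoux. Isoperimetry and Gaussian analysis. In *Lecture Notes in Mathematics* 1648, Springer, 1996.

[11] J. Lu, Y. Lu and Z. Zhou. Continuum limit and preconditioned Langevin sampling of the path integral molecular dynamics. arXiv:1811.10995.

[12] J. C. Mattingly, A. M. Stuart and D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101 (2002), 185–232.

[13] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[14] X. Ye and Z. Zhou. Dimension-free ergodicity of path integral molecular dynamics. arXiv:2307.06510.

[15] M. Yor. Loi de l'indice du lacet brownien, et distribution de Hartman–Watson. *Z. Wahrsch. Verw. Gebiete* 53 (1980), 71–95.
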